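# Price of Fairness in Bandits: A Short Proof of the Minimax Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

A bandit algorithm can have small average regret and still treat its first users badly. The $(-q)$-mean regret, $q>0$, detects this by taking a negative-power mean of the per-round expected rewards. For $k$ arms with $\sigma$-sub-Gaussian rewards and non-negative means, Sarkar, Dutta and Ray Chowdhury showed that its leading-order minimax rate over $T$ rounds is $\sigma\sqrt{k^{\max(1,q)}/T}$, up to logarithmic factors.

We give a short, self-contained proof of both halves of their theorem. The lower bound follows from one likelihood-ratio estimate, which covers every $q>0$ and replaces both Fano's inequality and the integration of an information cost. The upper bound is attained by a single-phase algorithm with no schedule and no stopping rule, and follows from the mean of one waiting time. We also recover the guarantee for their algorithm UCB-HARE, and show that a factor $\sqrt{\log k}$ is necessary at $q=1$.

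## 1 Introduction

A stochastic bandit instance $\nu$ consists of $k$ reward distributions $\nu_1,\dots,\nu_k$ with means $\mu_1,\dots,\mu_k$. In round $t\in[T]$, a possibly randomized algorithm $\mathsf A$ pulls an arm $I_t$ and observes a fresh sample $X_t\sim\nu_{I_t}$. Write $\mu_\star:=\max_i\mu_i$, and call $m_t:=\mathbb E[\mu_{I_t}]$ the ex-ante reward of round $t$. For $q>0$, the welfare and the regret are
$$
\mathsf M_{-q}:=\Big(\frac1T\sum_{t=1}^T m_t^{-q}\Big)^{-1/q},\qquad R_{T,-q}(\mathsf A,\nu):=\mu_\star-\mathsf M_{-q}.
$$
We set $0^{-q}:=\infty$, so the welfare is zero if some $m_t$ is zero. Larger $q$ puts more weight on the worst-served rounds.

**Assumption.** Each $\nu_i$ is $\sigma$-sub-Gaussian, meaning $\mathbb E_{X\sim\nu_i}e^{z(X-\mu_i)}\le e^{\sigma^2z^2/2}$ for all real $z$. All means are non-negative, and $\mu_\star>0$.

### 1.1 Prior Work and Gaps

Barman et al. [BKMS23] introduced Nash regret, the limit $q\to0$, and Krishna et al. [KJBT25] treated general power means. Sarkar, Pandey and Ray Chowdhury [SPR26] obtained the rate $\widetilde O_q(\sigma k^{(q+1)/2}/\sqrt T)$ by exploring uniformly before running UCB. The correct exponent of $k$ was then determined by Sarkar, Dutta and Ray Chowdhury [SDR26], whose proof is the only one we know.

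Their lower bound couples the probability of pulling the best arm with the mutual information gathered so far, and integrates the resulting difference inequality. For $q<1$ it cites the classical average-regret bound. Their algorithm, UCB-HARE, follows a schedule of divisors in randomized two-round blocks until a stopping rule hands control to UCB. We show that the minimax rate can be proved without these devices.

### 1.2 Our Contributions

**1. The lower bound from one estimate.**

**Theorem 1.1 (Minimax lower bound).** *Let $q>0$, $k\ge2$ and $T\ge1$. For every algorithm $\mathsf A$ there is a Gaussian instance $\nu$ satisfying the Assumption, with $\mu_\star\le\sigma\sqrt{k^{\max(1,q)}/T}$, such that*
$$
R_{T,-q}(\mathsf A,\nu)\ \ge\ \frac{2^{-q/2}}{20}\,\sigma\sqrt{\frac{k^{\max(1,q)}}{T}}.
$$

This is Theorem 1.1 of [SDR26], with $k\ge8$ relaxed to $k\ge2$. We record the size of $\mu_\star$ so that the bound also applies to classes with bounded means.

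**2. The upper bound from one waiting time.** For $\delta\in(0,1]$, put
$$
L:=\log\frac{8kT}{\delta},\qquad H_k:=\sum_{r=1}^k\frac1r,\qquad K_q:=\sum_{r=1}^k\Big(\frac kr\Big)^q.
$$

**Theorem 1.2 (Upper bound).** *For every $q>0$ and every instance satisfying the Assumption, the algorithm NOMINATE of Section 5 has*
$$
R_{T,-q}\ \le\ C_q\left[\sigma\sqrt{\frac{H_kK_qL}{T}}+\frac{\mu_\star H_kK_q}{T}+\mu_\star\delta\right],\tag{1.1}
$$
*where $C_q$ depends only on $q$. The same holds for UCB-HARE. Neither algorithm is given $q$ or $\mu_\star$.*

This is the bound of Theorem 5.1 of [SDR26], with the same logarithms and lower-order terms. The sum $K_q$ has order $k$, $k\log k$ and $k^q$ for $q<1$, $q=1$ and $q>1$ respectively. Take $\delta=1/T$ and restrict the means to $[0,M]$. The two theorems then give minimax regret $\widetilde\Theta_q\big(\sigma\sqrt{k^{\max(1,q)}/T}\big)$ whenever $T\ge k^{\max(1,q)}\max\{M^2/\sigma^2,\sigma^2/M^2\}$.

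**Comparison with Prior Work.**

| Step | [SDR26] | This paper |
|---|---|---|
| Chance of pulling the best arm | Mutual information, chain rule, data processing, Fano | One likelihood-ratio estimate |
| Deducing the lower bound | Integration of a difference inequality | Keep an initial segment of rounds |
| Lower bound for $q<1$ | Cited classical theorem | The same computation |
| Exploration | Divisor schedule in two-round blocks | Independent draws |
| Late rounds | Stopping rule, safety lemma, UCB analysis | The waiting time used for early rounds |

### 1.3 Related Work: Sources of the Ideas

We keep several ideas of [SDR26]. In the lower bound, these are the hard instances and the use of Jensen's inequality to select one. In the upper bound, they are the random ranking, the harmonic weights, the anchor and the growing reward floor. The linearization of the welfare and the final case split on $\mu_\star$ are also adapted from that paper.

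Comparison with an instance whose arms are all identical goes back to Auer et al. [ACFS02]. Garivier et al. [GaMS19] prove lower bounds for the early rounds with a local refinement of Pinsker's inequality. Hellinger bounds for multiple testing appear in [Gun11, GeMS20]. Lemma 4.1 combines these standard tools in the pattern of the hybrid argument for quantum search [BBBV97]. Our observation is that it suffices for all of Theorem 1.1.

The acceptance test in our algorithm is the test of successive elimination [EMM06]. Hedging over random sets of arms of different sizes appears in [KJ20]. The proofs below use no result from any of these papers.

## 2 Technical Overview

### 2.1 Lower Bound

Hide one arm of mean $\mu$ among arms of mean zero. Under the true instance, the rate at which evidence arrives depends on how often the algorithm finds this arm. That feedback is what leads to a difference inequality in [SDR26].

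We instead measure evidence under the all-zero instance. There the $k$ log-likelihood ratios have a sum whose mean does not depend on the algorithm. Taking square roots of the ratios then shows directly that the success probability stays $O(1/k)$ for about $\sigma^2/\mu^2$ rounds. Pinsker's inequality would give $k$ times fewer rounds.

### 2.2 The Algorithm

The algorithm ranks the arms at random, and in each round nominates rank $r$ with probability $1/(2rH_k)$. It pulls the nominee if that arm could still be optimal, and otherwise pulls the arm with the best lower confidence bound. Poor arms are eventually rejected one by one, so exploration never has to be switched off.

### 2.3 Upper Bound

When the confidence intervals are valid, the best arm is never rejected. If its rank is $r$, the wait for its $n$-th nomination has mean $2nrH_k$. For small $r$, Markov's inequality turns this into a floor on the early ex-ante rewards. With $r\le k$, the same mean bounds the number of poor pulls.

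### Paper Organization

Section 3 sets up the upper bound. Section 4 proves Theorem 1.1 and can be read on its own. Section 5 defines the algorithm, and Section 6 proves Theorem 1.2.

## 3 Preliminaries

### 3.1 The $p$-Mean Regret

For $p=-q$, the $p$-mean regret is at most a weighted average regret.

**Lemma 3.1.** *If every $m_t$ is positive, then*
$$
R_{T,-q}\le\frac{\max(1,1/q)}{T}\sum_{t=1}^T\Big(\frac{\mu_\star}{m_t}\Big)^q(\mu_\star-m_t).
$$

*Proof.* For $x\in(0,1]$,
$$
q(1-x)\ \le\ x^{-q}-1\ \le\ \max(1,q)\,x^{-q}(1-x).
$$
The left inequality is the tangent bound at $1$. The right one restates $1-x^q\le\max(1,q)(1-x)$. Put $y=\mathsf M_{-q}/\mu_\star$ and $x_t=m_t/\mu_\star$, so that $y^{-q}-1=\frac1T\sum_t(x_t^{-q}-1)$. Apply the left inequality to $y$ and the right one to each $x_t$. ∎

### 3.2 Confidence Intervals

At the start of a round, let $N_i$ and $\hat\mu_i$ be the pull count and empirical mean of arm $i$, both initially zero. Its confidence interval is $[\hat\mu_i-c(N_i),\,\hat\mu_i+c(N_i)]$, where $c(n):=\sigma\sqrt{2L/n}$ and $c(0):=\infty$. For $\varepsilon>0$,
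$$
c(N_i)\le\varepsilon/4\quad\text{as soon as}\quad N_i\ge n(\varepsilon):=\lceil32\sigma^2L/\varepsilon^2\rceil.\tag{3.1}
$$
Let $B:=\max_i\{\hat\mu_i-c(N_i)\}$. An arm attaining this maximum is an *anchor*.

Draw $T$ rewards for each arm in advance, independently of the algorithm's randomness, and reveal them in order. Let $\mathcal E$ be the event that, for all $i\in[k]$ and $n\in[T]$, the first $n$ rewards of arm $i$ have average within $c(n)$ of $\mu_i$. The sub-Gaussian tail bound and a union bound give
$$
\mathbb P(\mathcal E^c)\le2kTe^{-L}=\delta/4\le1/4.
$$
The event $\mathcal E$ is independent of the algorithm's randomness. On $\mathcal E$, every interval always contains its mean. In particular $B\le\mu_\star$, and an anchor has mean at least $B$.

## 4 Our Lower Bound and Proof

Fix an algorithm and $\mu>0$, and put $\lambda:=\mu^2/(2\sigma^2)$. In instance $j\in[k]$, arm $j$ is $\mathcal N(\mu,\sigma^2)$ and the other arms are $\mathcal N(0,\sigma^2)$. Let $\mathbb P_j$ be the law of the run on instance $j$, and define
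$$
a_{j,t}:=\mathbb P_j(I_t=j),\qquad s_t:=\frac1k\sum_{j=1}^k a_{j,t}.
$$
The ex-ante reward on instance $j$ is $\mu a_{j,t}$.

**Lemma 4.1 (Success probability).** *For every round $t$,*
$$
ks_t\le\big(1+\sqrt{\lambda(t-1)}\big)^2.
$$

*Proof.* Let $\mathbb P_0$ be the law of the run when all arms are $\mathcal N(0,\sigma^2)$. The algorithm's random seed and $X_1,\dots,X_{t-1}$ determine $I_1,\dots,I_t$. On these data, the likelihood ratio of $\mathbb P_j$ to $\mathbb P_0$ is
$$
\Lambda_j=\exp\sum_{u<t:\ I_u=j}\Big(\frac{\mu X_u}{\sigma^2}-\lambda\Big).
$$
Hence $\mathbb E_0\Lambda_j=1$ and $ks_t=\sum_j\mathbb E_0[\Lambda_j\mathbf 1\{I_t=j\}]=\mathbb E_0\Lambda_{I_t}$. Since $2(1-\sqrt x)\le-\log x$,
$$
\mathbb E_0\big(\sqrt{\Lambda_{I_t}}-1\big)^2
\le\sum_j\mathbb E_0\big(\sqrt{\Lambda_j}-1\big)^2
=\sum_j2\,\mathbb E_0\big(1-\sqrt{\Lambda_j}\big)
\le-\mathbb E_0\sum_j\log\Lambda_j=\lambda(t-1).
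$$
The last equality holds because each round $u<t$ contributes to exactly one $\Lambda_j$, and $\mathbb E_0X_u=0$. The triangle inequality in $L^2(\mathbb P_0)$ now gives $\sqrt{ks_t}=\|\sqrt{\Lambda_{I_t}}\|_2\le1+\sqrt{\lambda(t-1)}$. ∎

**Proof of Theorem 1.1.** Let $\ell:=k$ if $q\le1$, and $\ell:=2$ if $q>1$. Set
$$
\theta:=(\ell/k)^q\le1,\qquad\mu:=\frac\sigma4\sqrt{\frac{\ell}{\theta T}},
$$
so that $\lambda\theta T=\ell/32$. Since $1\le\sqrt{\ell/2}$, Lemma 4.1 shows that each of the first $\lceil\theta T\rceil$ rounds has
$$
ks_t\le\big(\sqrt{\ell/2}+\sqrt{\ell/32}\big)^2=\frac{25\ell}{32}\le\frac{4\ell}5.
$$
Average over $j$, apply Jensen's inequality, and keep only these rounds:
$$
\max_j\frac1T\sum_{t=1}^Ta_{j,t}^{-q}\ \ge\ \frac1T\sum_{t=1}^Ts_t^{-q}\ \ge\ \theta\Big(\frac{5k}{4\ell}\Big)^q=\Big(\frac54\Big)^q.\tag{4.1}
$$
Some instance therefore has welfare at most $4\mu/5$ and regret at least $\mu/5$. Finally, $\ell/\theta$ equals $k$ for $q\le1$ and $2^{1-q}k^q$ for $q>1$. This gives the stated bounds on both $\mu_\star=\mu$ and the regret. ∎

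**Remark (A logarithm is necessary at $q=1$).** Lemma 4.1 implies $ks_t\le2(1+\lambda(t-1))$, and so
$$
\frac1T\sum_{t=1}^Ts_t^{-1}\ge\frac{k\log(1+\lambda T)}{2\lambda T}.
$$
For $k\ge8$, choose $\mu$ with $\lambda T=(k\log k)/8$. Then $1+\lambda T\ge1+k/4\ge\sqrt k$, so the right side is at least $2$. By the first inequality of (4.1), some instance has
$$
R_{T,-1}\ge\frac\mu2=\frac\sigma4\sqrt{\frac{k\log k}{T}}.
$$
This improves the lower bound of [SDR26] at $q=1$ by a factor of order $\sqrt{\log k}$.

## 5 Algorithm and Upper Bound

> **Algorithm NOMINATE.** Input: $k,T,\sigma,\delta$.
>
> Rank the arms uniformly at random. In each round:
>
> 1. Using fresh randomness, nominate the arm of rank $r$ with probability $1/(2rH_k)$, for $r\in[k]$. With the remaining probability $1/2$, nominate no arm.
> 2. If there is a nominee $i$ and $\hat\mu_i+c(N_i)\ge B$, pull $i$. Otherwise pull an anchor.

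To state its guarantee, define
$$
n_\star:=n(\mu_\star),\qquad S:=8\lceil H_k\rceil n_\star,\qquad g_t:=\min\{k,\lceil t/S\rceil\}.
$$
Let $D_\varepsilon$ be the number of rounds $t$ with $kS<t\le T$ and $\mu_\star-\mu_{I_t}>\varepsilon$.

**Lemma 5.1 (Floor and count).** *For all $t\in[T]$ and $\varepsilon>0$, NOMINATE satisfies*
$$
m_t\ge\frac{\mu_\star g_t}{11k},\tag{F}
$$
$$
\mathbb E[\mathbf 1_{\mathcal E}D_\varepsilon]\le3kH_k\,n(\varepsilon).\tag{C}
$$

The next section proves this lemma and shows that any algorithm satisfying (F) and (C) satisfies (1.1).

## 6 Proof of Upper Bound

Fix an optimal arm $i_\star$. Its rank $\rho$ is uniform on $[k]$.

**Proof of Lemma 5.1.** Continue the nominations beyond round $T$, and let $W_n$ be the round of the $n$-th nomination of $i_\star$. Given $\rho$, this is a sum of $n$ geometric variables, and
$$
\mathbb E[W_n\mid\rho]=2n\rho H_k.\tag{6.1}
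$$
On $\mathcal E$, every nomination of $i_\star$ is accepted, because its upper confidence bound is at least $\mu_\star\ge B$. By (3.1), on $\mathcal E$ we therefore have
$$
B\ge\mu_\star-\varepsilon/2\quad\text{in every round }t>W_{n(\varepsilon)}.\tag{6.2}
$$

*Count.* The pulled arm always has upper confidence bound at least $B$. On $\mathcal E$, its mean is thus at least $B-2c(N_{I_t})$. This is at least $\mu_\star-\varepsilon$ unless $t\le W_{n(\varepsilon)}$ or $N_{I_t}<n(\varepsilon)$. So $D_\varepsilon\le W_{n(\varepsilon)}+k\,n(\varepsilon)$ on $\mathcal E$, and (6.1) gives (C).

*Floor.* If $\rho<g_t$, then $t>\rho S\ge2\,\mathbb E[W_{n_\star}\mid\rho]$, and Markov's inequality gives $\mathbb P(W_{n_\star}<t\mid\rho)\ge1/2$. Hence $\mathbb P(W_{n_\star}<t)\ge(g_t-1)/(2k)$.

Let $A_t$ be the union of two disjoint events:

- round $t$ nominates $i_\star$;
- round $t$ nominates no arm, and $W_{n_\star}<t$.

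Its probability is at least $\frac1{2k}+\frac12\cdot\frac{g_t-1}{2k}\ge\frac{g_t}{4k}$. On $A_t\cap\mathcal E$, the pulled arm is $i_\star$ or, by (6.2), an anchor of mean at least $\mu_\star/2$. The event $A_t$ depends only on the ranking and the nominations, so it is independent of $\mathcal E$. Since all means are non-negative,
$$
m_t\ge\frac{\mu_\star}2\,\mathbb P(\mathcal E)\,\mathbb P(A_t)\ge\frac{3\mu_\star g_t}{32k}\ge\frac{\mu_\star g_t}{11k}.\tag{6.3}
$$
This is (F). ∎

**Proof of Theorem 1.2 from (F) and (C).** By (F), the weight of round $t$ in Lemma 3.1 is at most $11^q(k/g_t)^q$. In the first $kS$ rounds, $g_t$ takes each value in $[k]$ at most $S$ times. Afterwards $g_t=k$. With $b_q:=11^q\max(1,1/q)$, this gives
$$
R_{T,-q}\le\frac{b_q}T\Big[\mu_\star SK_q+\sum_{kS<t\le T}(\mu_\star-m_t)\Big].
$$
The last sum equals $\int_0^{\mu_\star}\mathbb E[D_\varepsilon]\,d\varepsilon$. By (C), the bound $D_\varepsilon\le T$ and $n(\varepsilon)\le1+32\sigma^2L/\varepsilon^2$, it is at most
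$$
\mu_\star T\delta+3kH_k\mu_\star+\int_0^\infty\min\Big\{T,\frac{96kH_k\sigma^2L}{\varepsilon^2}\Big\}\,d\varepsilon
\ \le\ \mu_\star T\delta+3kH_k\mu_\star+20\sigma\sqrt{kH_kLT}.
$$
Here we used $\int_0^\infty\min\{T,a/\varepsilon^2\}\,d\varepsilon=2\sqrt{aT}$.

Put $\mu_0:=\sigma\sqrt{H_kK_qL/T}$. Since $k\le K_q$ and $S\le16H_k(1+32\sigma^2L/\mu_\star^2)$,
$$
R_{T,-q}\le b_q\Big[\frac{512\mu_0^2}{\mu_\star}+20\mu_0+\frac{19\mu_\star H_kK_q}T+\mu_\star\delta\Big].
$$
If $\mu_\star\ge\mu_0$, the first term in the bracket is at most $512\mu_0$. Otherwise $R_{T,-q}\le\mu_\star<\mu_0$. In both cases (1.1) holds with $C_q=532\,b_q$. ∎

### 6.1 The Same Bound for UCB-HARE

The minimax characterization is now proved. To obtain (1.1) for the original algorithm too, we check (F) and (C) for it. The check condenses the corresponding reasoning in [SDR26].

UCB-HARE ranks the arms uniformly at random. It forms a sequence $r_1,r_2,\dots$ by listing, for each of $1,2,3,\dots$ in turn, the divisors that are at most $k$, in increasing order.

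Phase I runs in blocks of two rounds. A fair coin labels one round of block $b$ *scheduled* and the other *auxiliary*. Both rounds pull the arm of rank $r_b$, except that the auxiliary round pulls an anchor if $B>0$. Phase I ends at the first block boundary where $B>0$ and $c(N_i)\le B/4$ for all $i$. From then on, Phase II pulls an arm maximizing $\hat\mu_i+c(N_i)$.

**Lemma 6.1.** *UCB-HARE satisfies (F) and (C).*

*Proof.* The integers up to $4n_\star r$ contribute $\sum_{d\le k}\lfloor4n_\star r/d\rfloor\le rS/2$ terms to the sequence, of which $4n_\star$ equal $r$. So after $rS$ rounds of Phase I, the arm of rank $r$ has radius at most $c(4n_\star)\le\mu_\star/8$. On $\mathcal E$, it follows that $B\ge3\mu_\star/4$ once Phase I has run for $\rho S$ rounds, and that Phase I lasts at most $kS$ rounds.

In Phase II, on $\mathcal E$, all radii are at most $\mu_\star/4$ by the stopping rule, and the pulled arm has upper confidence bound at least $\mu_\star$. Thus
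$$
\mu_\star-\mu_{I_t}\le2c(N_{I_t})\le\mu_\star/2.
$$
The first inequality gives $D_\varepsilon\le k\,n(\varepsilon)$ on $\mathcal E$, which proves (C).

For (F), toss the coins of all blocks in advance. Let $A_t$ be the event that round $t$ is labelled scheduled and $\rho=r_{\lceil t/2\rceil}$, or is labelled auxiliary and $\rho<g_t$. This event has probability $g_t/(2k)$ and is independent of $\mathcal E$. Since $\rho<g_t$ implies $t>\rho S$, on $A_t\cap\mathcal E$ the pulled arm has mean at least $\mu_\star/2$ in either phase. So (6.3) applies. ∎
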